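# An Elementary Proof of the Local Error Bound for Quasi-normal Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Ye and Zhang that the constraints of a mathematical program with equilibrium constraints admit a local error bound at a generalized quasi-normal point. We work in $\mathbb{R}^n$, with locally Lipschitz equality and inequality functions, continuously differentiable complementarity functions and a closed abstract constraint set. The proof gives each constraint function its own copy of the variable and minimizes a least-squares residual. It uses compactness, the intermediate value theorem and the definitions, but no variational principle and no nonsmooth sum or chain rule. The regularity and strict complementarity assumptions of the original theorem are not needed. Together with standard facts about limiting subgradients, the same lemma yields the enhanced Fritz John conditions for a locally Lipschitz objective.

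**Keywords** Mathematical program with equilibrium constraints · Quasi-normality · Local error bound · Enhanced Fritz John conditions

## 1 Introduction

This paper concerns local error bounds for the nonsmooth Mathematical Program with Equilibrium Constraints (MPEC). Such a bound estimates the distance to the feasible region by a multiple of the constraint violation, and it is the usual route to exact penalization. Since the Mangasarian–Fromovitz condition fails in the presence of complementarity constraints, sufficient conditions adapted to MPECs are required.

One such condition is quasi-normality, which goes back to Hestenes [1] and was developed by Bertsekas and Ozdaglar [2]. Kanzow and Schwartz [3] defined MPEC versions of quasi-normality and of the stronger pseudo-normality, and derived an error bound from the latter for smooth data. Ye and Zhang [4, Theorem 3.1] obtained the bound from quasi-normality. They assumed smooth equality functions, subdifferentially regular inequality functions, a regular abstract set and strict complementarity. Their proof passes through the enhanced Fritz John conditions, the persistence of quasi-normality at nearby points and an estimate of the normal cone to the feasible region.

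More general theorems and shorter proofs are now known. Guo, Ye and Zhang [5, Theorem 5.2] treated general geometric constraints. The consequence for MPECs with a closed abstract set and without strict complementarity is recorded, for strictly differentiable data, in [6, Proposition 2.2]. Bai, Ye and Zhang [7] proved a directional version. The simplest proof known to us is that of Benko, Červinka and Hoheisel [8, Lemma 3.1 and Theorem 3.2], written for smooth data without an abstract set. It applies Ekeland's principle to the constraint violation, and then the sum rule, the chain rule and the formula for the subdifferential of a distance function. To obtain the theorem of [4] in this way, one needs these rules for nonsmooth data, and also a description of the normals to the complementarity set.

In this paper we prove the theorem without any of these tools. We keep the outline of [8]: if the bound fails, we solve a perturbed minimization problem, normalize its residual and pass to the limit. What changes is the function minimized. Each constraint function is evaluated at a point of its own, and the distances from these points to $x$ are counted as part of the residual. Each nonsmooth function then occurs in a single square, and a subgradient is found by expanding that square. The sign condition in quasi-normality, which must hold at one common point, follows from the intermediate value theorem. The argument covers locally Lipschitz equality and inequality functions, smooth complementarity functions and any closed abstract set in $\mathbb{R}^n$. In view of [5], we claim novelty for the proof only.

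The devices that we combine have their own history. Obtaining multipliers as normalized penalty residuals goes back to McShane [9]. Separate copies of the variable are standard in proofs of the fuzzy sum rule [10, Chap. 1]. A root of a sum of squared distances, plus a quadratic term, is minimized in Mordukhovich's proof of the finite-dimensional extremal principle [11, Theorem 2.8]. It is also well known that a coercive perturbation can replace Ekeland's principle in $\mathbb{R}^n$; see [12]. We have not seen the residual used here, or the sign argument that goes with it, applied to quasi-normality.

Section 2 contains the definitions and our only lemma, from which we also derive the enhanced Fritz John conditions of [4, Theorem 2.1]. The error bound is proved in Sect. 3 from the lemma alone, and Sect. 4 concludes.

## 2 Enhanced Stationary Conditions

We consider the problem

$$
\begin{aligned}
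\text{(MPEC)}\quad \min_{x\in\mathcal X}\ & f(x)\\
\text{s.t. }\ & h_i(x)=0,\quad i=1,\dots,p,\qquad g_j(x)\le 0,\quad j=1,\dots,q,\\
& (G_l(x),H_l(x))\in\Omega,\quad l=1,\dots,m,
\end{aligned}
$$

where $\Omega:=\{(a,b)\in\mathbb R^2 \mid a\ge0,\ b\ge0,\ ab=0\}$. Let $\mathcal C$ be the feasible region and fix $x^*\in\mathcal C$. Our standing assumptions are those of [4]: the set $\mathcal X\subset\mathbb R^n$ is closed, $f,h_i,g_j$ are Lipschitz around $x^*$, and $G_l,H_l$ are continuously differentiable. Put

$$
I_{+0}:=\{l\mid G_l(x^*)>0\},\quad I_{0+}:=\{l\mid H_l(x^*)>0\},\quad I_{00}:=\{l\mid G_l(x^*)=H_l(x^*)=0\}.
$$

We write $\|\cdot\|$ for the Euclidean norm. For a locally Lipschitz function $\varphi$ and for the set $\mathcal X$, Fréchet subgradients and normals are defined by

$$
\begin{aligned}
v\in\partial^F\varphi(x)&\iff \varphi(y)-\varphi(x)\ge\langle v,y-x\rangle+o(\|y-x\|),\\
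v\in\mathcal N^F_{\mathcal X}(x)&\iff \langle v,y-x\rangle\le o(\|y-x\|)\ \text{ for } y\in\mathcal X .
\end{aligned}
$$

The limiting subdifferential $\partial\varphi(x)$ consists of the limits of vectors $v^k\in\partial^F\varphi(x^k)$ with $x^k\to x$. The limiting normal cone $\mathcal N_{\mathcal X}(x)$ is defined in the same way, with $x^k\in\mathcal X$. Directly from the definition, if $x$ minimizes over $\mathcal X$ a function $\psi$ that is differentiable at $x$, then $-\nabla\psi(x)\in\mathcal N^F_{\mathcal X}(x)$.

To treat all constraints alike, let $N:=p+q+2m$ and

$$
\begin{aligned}
F=(F_1,\dots,F_N)&:=(h,g,-G,-H),\\
\Lambda&:=\{0\}^p\times\mathbb R^q_-\times\{(a,b)\in\mathbb R^m_-\times\mathbb R^m_-\mid a_lb_l=0\ \ \forall l\}.
\end{aligned}
$$

Then $\Lambda$ is closed and $\mathcal C=\{x\in\mathcal X\mid F(x)\in\Lambda\}$. We split a multiplier $w\in\mathbb R^N$ accordingly, as $w=(\lambda,\mu,\gamma,\nu)$.

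**Definition 2.1** A vector $w=(\lambda,\mu,\gamma,\nu)$ is *admissible* iff

(i) $\mu\ge0$; $\gamma_l=0$ for $l\in I_{+0}$; $\nu_l=0$ for $l\in I_{0+}$; and, for $l\in I_{00}$, either $\gamma_l\nu_l=0$ or $\gamma_l,\nu_l>0$;

(ii) some sequence $\{x^k\}\subset\mathcal X$ converging to $x^*$ satisfies $w_sF_s(x^k)>0$ for all $k$ and all $s$ with $w_s\ne0$.

The point $x^*$ is *MPEC generalized quasi-normal* iff no nonzero admissible $w$ satisfies

$$
0\in\sum_{s=1}^N\partial(w_sF_s)(x^*)+\mathcal N_{\mathcal X}(x^*). \tag{1}
$$

This is [4, Definition 2.2(c)] in shorter notation. Indeed, since $\mu\ge0$ and $G,H$ are smooth, the sum in (1) equals

$$
\sum_{i=1}^p\partial(\lambda_ih_i)(x^*)+\sum_{j=1}^q\mu_j\partial g_j(x^*)-\sum_{l=1}^m\big[\gamma_l\nabla G_l(x^*)+\nu_l\nabla H_l(x^*)\big].
$$

Let $B$ be a closed ball of positive radius centered at $x^*$ on which every $F_s$ is Lipschitz with constant $L$. For $x\in\mathbb R^n$, $u=(u_1,\dots,u_N)\in B^N$ and $z\in\Lambda$, define the residual

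$$
R(x,u,z):=\Bigg(\sum_{s=1}^N\Big[\|x-u_s\|^2+\big(F_s(u_s)-z_s\big)^2\Big]\Bigg)^{1/2}.
$$

Note that $R(x,u,z)=0$ forces $F(x)=z\in\Lambda$. The lemma below shows that, when $R$ is minimized in $(u,z)$, the differences $x-u_s$ supply subgradients and the differences $F_s(u_s)-z_s$ supply multipliers.

**Lemma 2.1** *Let $\{x^k\}\subset\mathcal X$ converge to $x^*$, let $(u^k,z^k)$ minimize $R(x^k,\cdot,\cdot)$ over $B^N\times\Lambda$, and suppose that $R_k:=R(x^k,u^k,z^k)\to0$. Suppose also that, for some numbers $t_k>0$ and all $s$,*

$$
v_s^k:=t_k\big(x^k-u_s^k\big)\to v_s,\qquad w_s^k:=t_k\big(F_s(u_s^k)-z_s^k\big)\to w_s. \tag{2}
$$

*Then $v_s\in\partial(w_sF_s)(x^*)$ and $\|v_s\|\le L|w_s|$ for all $s$. Moreover, $w$ is admissible, and Definition 2.1(ii) holds with a tail of $\{x^k\}$.*

*Proof* Since $R_k\to0$, we have $u_s^k\to x^*$ and $z^k\to F(x^*)$. Discard finitely many terms, so that $x^k$ and $u_s^k$ are interior to $B$, and $w_sw_s^k>0$ whenever $w_s\neq0$.

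Step 1 (subgradients). Replacing $u_s^k$ by $y\in B$ cannot decrease $R^2$. With $\Delta:=F_s(y)-F_s(u_s^k)$, expanding the squares gives

$$
w_s^k\Delta-\langle v_s^k,y-u_s^k\rangle\ \ge\ -\frac{t_k}{2}\big(\|y-u_s^k\|^2+\Delta^2\big). \tag{3}
$$

As $|\Delta|\le L\|y-u_s^k\|$, this shows that $v_s^k\in\partial^F(w_s^kF_s)(u_s^k)$. Taking $y=u_s^k+\tau v_s^k$ with $\tau\downarrow0$ gives $\|v_s^k\|\le L|w_s^k|$, and so $\|v_s\|\le L|w_s|$. If $w_s=0$, then $v_s=0$. Otherwise, $v_s$ is the limit of $(w_s/w_s^k)v_s^k\in\partial^F(w_sF_s)(u_s^k)$. In both cases $v_s\in\partial(w_sF_s)(x^*)$.

Step 2 (condition (i)). The derivative of $R^2$ in $z_s$ at the minimizer is $-2w_s^k/t_k$. A nonzero coordinate of a point of $\Lambda$ can be moved slightly in both directions within $\Lambda$, so $z_s^k\ne0$ implies $w_s^k=0$. Hence

$$
w_s\ne0\ \Longrightarrow\ z_s^k=0\ \text{ for all }k\ \Longrightarrow\ F_s(x^*)=0. \tag{4}
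$$

In particular, $\gamma_l=0$ on $I_{+0}$ and $\nu_l=0$ on $I_{0+}$. Likewise, $w_s^k\ge0$ whenever $z_s^k$ can be decreased within $\Lambda$. This is always possible for the coordinates of $g$, so $\mu\ge0$. If $\gamma_l\nu_l\ne0$, then by (4) both coordinates of the $l$th complementary pair of $z^k$ vanish. Either of them can then be decreased, so $\gamma_l,\nu_l>0$.

Step 3 (condition (ii)). Let $w_s\ne0$. By (4), we have $w_sF_s(u_s^k)=w_sw_s^k/t_k>0$, and $u_s^k$ minimizes $\|x^k-y\|^2+F_s(y)^2$ over $y\in B$. If $w_sF_s(x^k)\le0$, then $F_s$ has a zero on the segment from $x^k$ to $u_s^k$. That zero gives a smaller value than $u_s^k$, which is impossible. Thus $w_sF_s(x^k)>0$. □

As a first application, we recover the enhanced Fritz John conditions of [4, Theorem 2.1], due to [3] for smooth data. They are not used in Sect. 3. For this application only, we quote two standard facts about a locally Lipschitz function $f$ and a closed set $\mathcal X$:

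- If $\psi$ is continuously differentiable and $x$ is a local minimizer of $f+\psi$ over $\mathcal X$, then $0\in\partial f(x)+\nabla\psi(x)+\mathcal N_{\mathcal X}(x)$ [13, Theorem 10.1 and Exercise 10.10].
- The maps $\mathcal N_{\mathcal X}$ and $\partial f$ have closed graphs, and $\partial f$ is locally bounded [13, Propositions 6.6 and 8.7, Theorem 9.13].

**Theorem 2.1** *Under the standing assumptions, let $x^*$ be a local minimizer of (MPEC). Then there exist $\alpha\ge0$ and an admissible $w$, not both zero, such that*

$$
0\in\alpha\,\partial f(x^*)+\sum_{s=1}^N\partial(w_sF_s)(x^*)+\mathcal N_{\mathcal X}(x^*).
$$

*If $w\ne0$, the sequence in Definition 2.1(ii) can be chosen with $f(x^k)<f(x^*)$ for all $k$.*

*Proof* Choose $B$ so small that $f$ is Lipschitz on $B$ and $x^*$ minimizes $f$ over $\mathcal C\cap B$. Let $(x^k,u^k,z^k)$ minimize the continuous, coercive function $f(x)+\frac k2R(x,u,z)^2+\|x-x^*\|^2$ over $(\mathcal X\cap B)\times B^N\times\Lambda$. Comparison with $x=u_1=\dots=u_N=x^*$, $z=F(x^*)$ gives

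$$
f(x^k)+\tfrac k2R_k^2+\|x^k-x^*\|^2\le f(x^*). \tag{5}
$$

Hence $R_k\to0$. Every accumulation point of $\{x^k\}$ therefore lies in $\mathcal C\cap B$, and by (5) it equals $x^*$.

Put $\alpha_k:=1/(1+kR_k)$ and take $t_k:=k\alpha_k$ in (2), so that $\alpha_k+\|(v^k,w^k)\|=1$. Along a subsequence, $(\alpha_k,v^k,w^k)\to(\alpha,v,w)\neq0$. Lemma 2.1 applies, and $\|v_s\|\le L|w_s|$ shows that $(\alpha,w)\ne0$. For large $k$, minimality in $x$ gives

$$
0\in\alpha_k\partial f(x^k)+\sum_{s=1}^Nv_s^k+2\alpha_k(x^k-x^*)+\mathcal N_{\mathcal X}(x^k),
$$

and the required inclusion follows in the limit. If $w\ne0$, then $R_k>0$ for large $k$, and (5) yields $f(x^k)<f(x^*)$. □

## 3 Error Bound

We now prove the main result. It contains [4, Theorem 3.1], which assumes in addition that the $h_i$ are $C^1$, that the $g_j$ and $\mathcal X$ are regular, and that $I_{00}=\emptyset$. Denote the constraint violation by

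$$
r(x):=\|h(x)\|_1+\|g^+(x)\|_1+\sum_{l=1}^m\operatorname{dist}_\Omega\big(G_l(x),H_l(x)\big),
$$

where $g^+:=\max\{g,0\}$ componentwise. Distances are Euclidean; other norms change only the constant $c$ below. Since $\Lambda$ is a product of sets, one for each constraint, $\operatorname{dist}_\Lambda(F(x))\le r(x)$.

**Theorem 3.1** *Let $\mathcal X$ be closed, let $h_i,g_j$ be Lipschitz around $x^*\in\mathcal C$, and let $G_l,H_l$ be continuously differentiable. If $x^*$ is MPEC generalized quasi-normal, then there exist $\delta,c>0$ such that*

$$
\operatorname{dist}_{\mathcal C}(x)\le c\,r(x)\qquad\text{for all }x\in\mathcal X\text{ with }\|x-x^*\|<\delta .
$$

*Proof* Suppose not. Then there are points $y^k\in\mathcal X\cap B$ with $y^k\to x^*$ and $d_k:=\operatorname{dist}_{\mathcal C}(y^k)>k\,r(y^k)$. In particular, $d_k>0$ and $d_k\to0$. The function

$$
R(x,u,z)+\frac{\|x-y^k\|^2}{k\,d_k} \tag{6}
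$$

is continuous and coercive on the closed set $\mathcal X\times B^N\times\Lambda$, so it has a minimizer $(x^k,u^k,z^k)$ there. Compare this minimizer with the point where $x=u_1=\dots=u_N=y^k$ and $z$ is a nearest point of $\Lambda$ to $F(y^k)$. With $R_k:=R(x^k,u^k,z^k)$, we get

$$
R_k+\frac{\|x^k-y^k\|^2}{k\,d_k}\ \le\ r(y^k)\ <\ \frac{d_k}{k}.
$$

Thus $R_k\to0$ and $\|x^k-y^k\|<d_k$. It follows that $x^k\to x^*$ and $x^k\notin\mathcal C$, whence $R_k>0$.

Take $t_k:=1/R_k$ in (2). Then $(v^k,w^k)$ is a unit vector, and along a subsequence it converges to a unit vector $(v,w)$. By Lemma 2.1, $w$ is admissible, $v_s\in\partial(w_sF_s)(x^*)$ and $\|v_s\|\le L|w_s|$. The last inequality shows that $w\ne0$.

Since $R_k>0$, the function (6) is differentiable in $x$ at the minimizer. Minimality over $x\in\mathcal X$ gives

$$
-\sum_{s=1}^Nv_s^k-\frac{2(x^k-y^k)}{k\,d_k}\in\mathcal N^F_{\mathcal X}(x^k).
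$$

The second term has norm less than $2/k$, so $-\sum_sv_s\in\mathcal N_{\mathcal X}(x^*)$. Thus the nonzero admissible vector $w$ satisfies (1), contrary to quasi-normality. □

*Remark 3.1* The proofs of Lemma 2.1 and Theorem 3.1 do not reprove the calculus rules in disguise. In a proof of the sum rule, the weight on the terms $\|x-u_s\|^2$ must tend to infinity in order to recover the original function. Here the weight stays equal to one, because no subgradient of $r$ is ever needed. It is enough that, on $\mathcal X\cap B$, the function $\min_{u,z}R(\cdot,u,z)$ is at most $r$ and vanishes only at feasible points. Compared with the route of [8], Ekeland's principle is replaced by the existence of a minimizer of (6). The sum rule, the chain rule and the subdifferential of the distance function are all replaced by the expansion (3) and one ordinary gradient.

## 4 Conclusions

We have proved that MPEC generalized quasi-normality implies a local error bound in $\mathbb R^n$, for locally Lipschitz equality and inequality functions, smooth complementarity functions and a closed abstract set. The proof consists of one sequence of minimization problems and one passage to the limit, and it takes only definitions from nonsmooth analysis. The same lemma, with standard facts to handle a locally Lipschitz objective, gives the enhanced Fritz John conditions.
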